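\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\CIS}{\mathrm{CIS}(\mathrm{WNN})}
\newcommand{\Vol}{\mathrm{Vol}^{d-1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of the Instability Expansion for Weighted Nearest Neighbor Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classification instability (CIS) of a procedure is the probability that two independently trained copies of it disagree on a new object. The main theorem of Sun, Qiao and Cheng states that, for a weighted nearest neighbor classifier, the CIS is asymptotically an explicit constant times the Euclidean norm of the weights. We give a short, self-contained proof that needs no bias expansion, no Berry--Esseen bound and no tube formula. It also covers the case where the bias dominates the noise, which the original argument does not reach. The statement requires one correction, an error term of the order of the total weight placed beyond a fixed fraction of the sample. This term is zero or negligible for the standard weighting schemes. We show by example that the uniform statement is false without it and that its order is sharp.
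\end{abstract}

\section{Introduction}

A prediction is hard to trust if a fresh training sample would have reversed it. For this reason, one would like to describe the sampling variability of a classifier as precisely as its risk; see \citet{Y13} for the wider role of stability in statistics. This article concerns the proof of one such description.

\subsection{Stability of Nearest Neighbor Classifiers}

\citet{SQC16} introduced the classification instability (CIS) and studied it for the weighted nearest neighbor (WNN) classifier. Their Theorem 1 asserts that
\begin{equation}
\CIS=B_3s_n\{1+o(1)\},\qquad s_n=\Big(\sum_{i=1}^n w_{ni}^2\Big)^{1/2},\label{eq:sqc}
\end{equation}
uniformly over a class $W_{n,\beta}$ of weight vectors, for an explicit constant $B_3$. Their stabilized nearest neighbor (SNN) classifier is derived from this formula.

Their proof follows the analysis of the regret by \citet{S12}; related expansions appear in \citet{HPS08} and \citet{CBS20}. It imports Samworth's expansions of the bias and variance of the weighted vote, together with his estimates away from the decision boundary. It then uses tubular coordinates, Weyl's tube formula and a nonuniform Berry--Esseen theorem. \citet{DQC18} extended (\ref{eq:sqc}) to distributed classifiers along the same lines. \citet{QDC19} and \citet{RK22} bounded the CIS of distributed rules through their disagreement with the Bayes rule, which gives rates but not the constant. We know of no other route to (\ref{eq:sqc}).

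\subsection{Overview}

The bias does not appear in (\ref{eq:sqc}), and our proof never computes it. Near the decision boundary, the weighted vote at $x$ behaves like a deterministic function $m_n(x)$ plus a centered weighted sum of fair coins. All we need to know about $m_n$ is that it converges to the regression function \textit{together with its gradient}. Such a perturbation moves the layer in which the prediction is uncertain without changing its thickness to first order. One integration by parts then gives the constant. Apart from elementary inequalities, we use only Lyapunov's central limit theorem, the inverse function theorem and the divergence theorem.

Several ingredients are known. The conditional independence of the sorted labels is the basic property of induced order statistics \citep{B74}; see \citet{BCK26} for a recent comparison of these labels with independent draws. Measuring distance by probability mass, and thereby reducing to uniform order statistics, is standard \citep{CD14,BD15,DGW18}. Our integration lemma is a variant of the classical formula for integrals over thin shells around a level set. The starting identity (\ref{eq:start}), the idea of integrating a normal profile across the boundary, and the constant $B_3$ are those of \citet{SQC16}.

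Our statement differs from theirs, because (\ref{eq:sqc}) is \textit{not} uniformly true over all of $W_{n,\beta}$. Their argument ends with a remainder $o(s_n+t_n)$, where $t_n$ is the order of the bias, so it yields (\ref{eq:sqc}) only when $t_n=O(s_n)$. Under the same assumptions and over the whole class $W_{n,\beta}$, we obtain the smaller remainder $o(s_n)+O(\tau_n)$. Here $\tau_n$ is the weight on neighbors of rank above $\delta n$, for a fixed $\delta>0$. Hence (\ref{eq:sqc}) holds whenever $\tau_n/s_n\to0$. We show that it can fail when $\tau_n/s_n$ tends to any positive constant.

Section~\ref{sec:cis} recalls the definition of CIS, and Section~\ref{sec:wnn} states the results. Section~\ref{sec:conc} concludes. The appendices contain the assumptions and all proofs. The proof of the main theorem consists of Appendices~\ref{app:main} and~\ref{app:lemma}.

\section{Classification Instability}\label{sec:cis}

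Let $P$ be the law of a pair $(X,Y)$ in $\mathbb R^d\times\{1,2\}$. Write $\bar P$ for the law of $X$ and $\eta(x)=\PP(Y=1\mid X=x)$ for the regression function. A classification procedure $\Psi$ turns a sample of $n$ independent draws from $P$ into a map from $\mathbb R^d$ to $\{1,2\}$. We evaluate it on a compact region $\cR$, whose decision boundary is $\cS=\{x\in\cR:\eta(x)=1/2\}$.

\begin{defi}
\citep{SQC16} Let $\widehat\phi_{n1}$ and $\widehat\phi_{n2}$ be the outputs of $\Psi$ on two independent samples, and let $X\sim\bar P$ be independent of both. Then
$$
\mathrm{CIS}(\Psi)=\PP\big(\widehat\phi_{n1}(X)\ne\widehat\phi_{n2}(X),\ X\in\cR\big).
$$
\end{defi}

The restriction to $\cR$ is left implicit in the original definition, but it is made in the original proof and in the definition of $B_3$. It has no effect when $\bar P$ is supported on $\cR$.

\section{Weighted Nearest Neighbor Classifier}\label{sec:wnn}

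\subsection{Review of WNN}

Sort the sample by Euclidean distance from $x$, breaking ties by sample index, and let $Y_{(1)},\ldots,Y_{(n)}$ be the sorted labels. Given nonnegative weights $\bw_n=(w_{ni})_{i=1}^n$ with sum one, the WNN classifier assigns $x$ to class 1 exactly when the vote
$$
S_n(x)=\sum_{i=1}^n w_{ni}\ind{Y_{(i)}=1}
$$
is at least $1/2$. Put $p_n(x)=\PP(S_n(x)\ge1/2)$. Since the two samples are independent,
\begin{equation}
\CIS=\int_{\cR}D_n\,d\bar P,\qquad D_n(x)=2p_n(x)\{1-p_n(x)\}.\label{eq:start}
\end{equation}

\subsection{Asymptotic Form of CIS}

Assumptions (A1)--(A4), the constants $B_1$ and $B_3=4B_1/\sqrt\pi$, the bias scale $t_n$ and the class $W_{n,\beta}$ are those of \citet{SQC16}. They are recalled in Appendices~\ref{app:ass} and~\ref{app:def}.

\begin{theorem}\label{thm:main}
(Asymptotic CIS) Assume (A1)--(A4). There is $\delta\in(0,1/2)$, depending only on $P$ and $\cR$, with the following property. Put $\tau_n=\sum_{i>\delta n}w_{ni}$. For every $\beta\in(0,1/2)$,
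$$
\CIS=B_3s_n\{1+o(1)\}+O(\tau_n)
$$
as $n\to\infty$, uniformly for $\bw_n\in W_{n,\beta}$.
\end{theorem}

\begin{corollary}\label{cor:main}
Assume (A1)--(A4) and let $\beta\in(0,1/2)$. Then (\ref{eq:sqc}) holds uniformly over any subclasses of $W_{n,\beta}$ on which $\tau_n/s_n\to0$ uniformly. Moreover, $\CIS=B_3s_n+o(s_n+t_n)$ uniformly over all of $W_{n,\beta}$.
\end{corollary}

The first assertion is immediate. The second holds because condition (w.3) gives $\tau_n\le t_n/\log n$ for large $n$.

\begin{remark}
If only the first $o(n)$ weights are nonzero, then $\tau_n=0$ for large $n$. This covers the SNN classifier and the optimal weights of \citet{S12}. It also covers every $k$-nearest neighbor rule in $W_{n,\beta}$, including those with $k/n^{4/(d+4)}\to\infty$, for which $t_n/s_n\to\infty$. For the geometric weights of the bagged classifier with resampling ratio $b\ge n^{\beta-1}$, we have $\tau_n\le(1-b)^{\lfloor\delta n\rfloor}=o(n^{-1/2})=o(s_n)$.
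\end{remark}

\subsection{Sharpness of the Expansion}

The assumptions impose smoothness only near $\cS$. A small weight on remote neighbors can therefore carry the roughness of $\eta$ at a distant point into the vote near $\cS$.

\begin{theorem}\label{thm:sharp}
(Sharpness) Let $d=1$ and $\beta=1/10$.
\begin{itemize}
\item[(i)] There are $P$ and $\cR$ satisfying (A1)--(A4), with $\bar P(\cR)=1$, and weights belonging to $W_{n,\beta}$ for large $n$, such that $\liminf_n\CIS/(B_3s_n)\ge4$.
\item[(ii)] There are $P$ and $\cR$ satisfying (A1)--(A4) such that, for every $\theta>0$, some weights belonging to $W_{n,\beta}$ for large $n$ have $\tau_n/s_n\to\theta$ and $\liminf_n\CIS/(B_3s_n)>1$.
\end{itemize}
\end{theorem}

By part (i), the uncorrected statement fails whether or not CIS is restricted to $\cR$. By part (ii), the term $O(\tau_n)$ cannot be replaced by $o(\tau_n)$.

\section{Conclusion}\label{sec:conc}

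The proof identifies the two factors in $B_3s_n$. The factor $4B_1$ is the density of $\eta(X)$ at $1/2$ on the event $X\in\cR$. The factor $s_n/\sqrt\pi$ is the mean distance between two independent normal votes of variance $s_n^2/4$. A smooth bias affects neither factor. The correction in Theorem~\ref{thm:main} concerns only remote neighbors, so it leaves the asymptotic CIS of the classifiers compared by \citet{SQC16} unchanged.

\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\Roman{subsection}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\subsection{Assumptions (A1)--(A4)}\label{app:ass}

These conditions come from \citet{S12}. A dot denotes a gradient.

\begin{itemize}
\item[(A1)] $\cR$ is a compact $d$-dimensional submanifold of $\mathbb R^d$ with boundary $\partial\cR$.
\item[(A2)] $\cS$ is nonempty. On some open set $U_0\supset\cS$, both class-conditional laws of $X$ have $C^2$ Lebesgue densities. For some open set $U\supset\cR$, the function $\eta$ is continuous at each point of $U\setminus U_0$.
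\item[(A3)] $\EE\|X\|^\rho<\infty$ for some $\rho>0$. There is $c_0>0$ such that $\PP(\|X-x\|\le r)\ge c_0r^d$ for all sufficiently small $r>0$, uniformly in $x\in\cR$.
\item[(A4)] $\dot\eta$ does not vanish on $\cS$, and the gradient of $\eta|_{\partial\cR}$ does not vanish on $\cS\cap\partial\cR$.
\end{itemize}

Let $\bar f$ be the density of $\bar P$ on $U_0$. By (A3), $\bar f>0$ on $\cR\cap U_0$. Hence $\eta$, which is a ratio of densities there, is $C^2$ near $\cS$ and continuous at every point of $\cR$. By (A4), $\cS\cap\partial\cR$ is a manifold of dimension $d-2$, and is empty if $d=1$. It is therefore null for the $(d-1)$-dimensional surface measure $\Vol$. We will not need the moment condition in (A3).

\subsection{Definitions of $B_1$, $t_n$ and $W_{n,\beta}$}\label{app:def}

Put $k=\lfloor n^{1-\beta}\rfloor$ and
$$
B_1=\int_{\cS}\frac{\bar f}{4\|\dot\eta\|}\,d\Vol,\qquad
t_n=n^{-2/d}\sum_{i=1}^n\{i^{1+2/d}-(i-1)^{1+2/d}\}w_{ni}.
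$$
A weight vector belongs to $W_{n,\beta}$ when
\begin{gather*}
\text{(w.1)}\ \ s_n^2\le n^{-\beta},\qquad
\text{(w.2)}\ \ t_n^2\le n^{-\beta},\qquad
\text{(w.3)}\ \ \sum_{i>k}w_{ni}\le\frac{t_n}{\log n},\\
\text{(w.4)}\ \ \sum_{i>k}w_{ni}^2\le\frac{s_n^2}{\log n},\qquad
\text{(w.5)}\ \ \sum_{i=1}^nw_{ni}^3\le\frac{s_n^3}{\log n}.
\end{gather*}
In particular, $s_n\to0$ and $\sum_{i>k}w_{ni}\to0$. The Cauchy--Schwarz inequality gives $s_n^2\ge1/n$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix an arbitrary sequence $\bw_n\in W_{n,\beta}$, possibly indexed by a subsequence of the integers. Step 1 treats the noise in the vote, Step 2 treats its center, and Step 3 integrates over $x$. We write $\|Z\|_2=(\EE Z^2)^{1/2}$, and $C$ denotes constants depending only on $P$ and $\cR$.

\medskip
{\it Step 1: Comparison with fair coins.} Let $F_x$ be the distribution function of $\|X-x\|$ and $F_x^{-1}$ its quantile function. Let $q_x(u)$ be the value of $\PP(Y=1\mid\|X-x\|=r)$ at $r=F_x^{-1}(u)$. Let $U_{(1)}\le\cdots\le U_{(n)}$ be uniform order statistics on $(0,1)$, so that
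$$
u_i:=\EE U_{(i)}=\frac{i}{n+1},\qquad
\mathrm{Var}\,U_{(i)}=\frac{u_i(1-u_i)}{n+2}\le\frac{u_i^2}{i}\le\frac1n.
$$
Given the $n$ distances from $x$, the labels are independent and the sorting permutation is fixed. The sorted distances have the joint law of the $F_x^{-1}(U_{(i)})$. Since (\ref{eq:start}) involves the law of $S_n(x)$ at one $x$ at a time, we may take
$$
S_n(x)=\sum_{i=1}^nw_{ni}\ind{\xi_i\le q_x(U_{(i)})},
$$
where the $\xi_i$ are independent uniform variables, independent of the order statistics. Define
$$
M_n(x)=\sum_{i=1}^nw_{ni}q_x(U_{(i)}),\qquad
N_n=\sum_{i=1}^nw_{ni}\big(\ind{\xi_i\le1/2}-1/2\big).
$$
Given the order statistics, $S_n(x)-M_n(x)$ is a sum of independent centered terms, and so is $S_n(x)-M_n(x)-N_n$. Adding variances gives
\begin{equation}
\|S_n(x)-M_n(x)\|_2\le\frac{s_n}{2},\qquad
\|S_n(x)-M_n(x)-N_n\|_2^2\le\sum_{i=1}^nw_{ni}^2\,\EE\big|q_x(U_{(i)})-1/2\big|.\label{eq:var}
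\end{equation}

Let $\omega(u)=\sup\{|\eta(y)-\eta(x)|:x\in\cR,\ \|y-x\|\le F_x^{-1}(u)\}$. By (A3), continuity and compactness, $\omega(u)\downarrow0$ as $u\downarrow0$. Hence $\EE\,\omega(U_{(k)})\to0$. Since $q_x$ averages $\eta$ over spheres around $x$, for each $x\in\cR$ we have, almost surely,
\begin{equation}
|q_x(U_{(i)})-\eta(x)|\le\omega(U_{(k)}),\qquad i\le k.\label{eq:omega}
\end{equation}
With (w.4), this bounds the last sum in (\ref{eq:var}) by $s_n^2\{|\eta(x)-1/2|+o(1)\}$, uniformly on $\cR$. By (w.5) and Lyapunov's theorem, $N_n/s_n$ converges in law to $N(0,1/4)$. Therefore
\begin{equation}
\frac{S_n(x_n)-M_n(x_n)}{s_n}\ \Rightarrow\ N(0,1/4)\quad\text{whenever }x_n\in\cR\text{ and }\eta(x_n)\to1/2.\label{eq:clt}
\end{equation}

Inequality (\ref{eq:omega}) also gives $|M_n(x)-\eta(x)|\le\omega(U_{(k)})+\sum_{i>k}w_{ni}$. For a fixed $c>0$, choose $a>0$ with $\omega(a)<c/2$. For large $n$, Chebyshev's inequality yields, uniformly on $\cR$,
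\begin{equation}
\PP(|S_n(x)-\eta(x)|\ge c)\le\PP(U_{(k)}>a)+\PP(|S_n(x)-M_n(x)|\ge c/2)=O(s_n^2).\label{eq:far}
\end{equation}

\medskip
{\it Step 2: A smooth deterministic center.} The functions
$$
A(x,r)=r\Big\{\int_{\|y\|\le1}\bar f(x+ry)\,dy\Big\}^{1/d},\qquad
h(x,r)=\frac{\int_{\|y\|=1}(\eta\bar f)(x+ry)\,d\Vol(y)}{\int_{\|y\|=1}\bar f(x+ry)\,d\Vol(y)}
$$
are $C^1$ for $x$ near $\cS$ and $r$ near $0$, of either sign. They satisfy $A(x,0)=0$, $\partial_rA(x,0)>0$ and $h(x,0)=\eta(x)$. On a small product neighborhood of $\cS\times\{0\}$, the map $(x,r)\mapsto(x,A(x,r))$ is thus injective with nonzero Jacobian. By the inverse function theorem, the equation $G(x,A(x,r))=h(x,r)$ defines a $C^1$ function $G$ on an open neighborhood of $\cS\times\{0\}$.

Choose a bounded open set $V\supset\cS$ and $\delta\in(0,1/2)$ such that this neighborhood contains $\overline V\times[0,(2\delta)^{1/d}]$. Take $V\subset U_0$ small enough that $\bar f>0$ and $\dot\eta\ne0$ on $V$. For $r>0$ we have $A(x,r)^d=F_x(r)$ and, by polar coordinates, $h(x,r)$ is a version of $\PP(Y=1\mid\|X-x\|=r)$. With this version,
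$$
q_x(u)=G(x,u^{1/d}),\qquad G(x,0)=\eta(x)\qquad(x\in V,\ 0<u\le2\delta).
$$
Define
$$
m_n(x)=\sum_{i\le\delta n}w_{ni}q_x(u_i)=\sum_{i\le\delta n}w_{ni}G(x,u_i^{1/d}).
$$
On the compact set above, $G$ and its gradient are bounded and uniformly continuous. Since $u_k\to0$ and $\sum_{i\le k}w_{ni}\to1$, it follows that
\begin{equation}
m_n\to\eta\quad\text{and}\quad\dot m_n\to\dot\eta\qquad\text{uniformly on }V.\label{eq:C1}
\end{equation}

To compare $M_n$ with $m_n$, note that for $x\in V$, $0<u\le\delta$ and $0<v<1$,
$$
|q_x(v)-q_x(u)|\le Cu^{1/d}\,|v/u-1|.
$$
For $v\le2\delta$, this holds because $G(x,\cdot)$ is Lipschitz and $|(v/u)^{1/d}-1|\le|v/u-1|$. For $v>2\delta$, the left side is at most $1$, while $u^{1/d}|v/u-1|\ge\delta$. Hence, for all $x\in V$,
\begin{equation}
|M_n(x)-m_n(x)|\le\tau_n+e_n,\qquad e_n:=C\sum_{i=1}^nw_{ni}u_i^{1/d}\,|U_{(i)}/u_i-1|.\label{eq:center}
\end{equation}
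Now $\|U_{(i)}/u_i-1\|_2\le i^{-1/2}$ and $\sum_{i\le j}u_i^{2/d}/i\le C(j/n)^{2/d}$. Apply the triangle inequality, then Cauchy--Schwarz separately to $i\le k$ and $i>k$, and finally (w.4):
\begin{equation}
\|e_n\|_2\le C\sum_{i=1}^nw_{ni}\frac{u_i^{1/d}}{\sqrt i}
\le Cs_n(k/n)^{1/d}+C\Big(\sum_{i>k}w_{ni}^2\Big)^{1/2}=o(s_n).\label{eq:en}
\end{equation}

\medskip
{\it Step 3: Integration.} We show that
\begin{equation}
|\CIS-B_3s_n|\le23B_1\tau_n+o(s_n).\label{eq:goal}
\end{equation}
If this failed to hold uniformly, it would fail along some sequence of weights for which $\tau_n/s_n$ has a limit $\theta\in[0,\infty]$. We may therefore assume that this limit exists.

By compactness, $K=\{x\in\cR:|\eta(x)-1/2|\le c\}$ lies in $V$ for some $c>0$. Because of (\ref{eq:C1}), Lemma~\ref{lem} below applies to $K$ and $m_n$. For any real $b$,
$$
D_n(x)\le2\min\{p_n(x),1-p_n(x)\}\le2\,\PP\big(|S_n(x)-b|\ge|b-1/2|\big).
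$$
On $\cR\setminus K$ take $b=\eta(x)$. By (\ref{eq:far}), this set contributes only $O(s_n^2)$ to (\ref{eq:start}). On $K$ take $b=m_n(x)$. By (\ref{eq:var}), (\ref{eq:center}) and (\ref{eq:en}), we have $\|S_n(x)-m_n(x)\|_2\le s_n+\tau_n$ for large $n$, so
\begin{equation}
D_n(x)\le\min\Big\{1,\frac{2(s_n+\tau_n)^2}{(m_n(x)-1/2)^2}\Big\},\qquad x\in K.\label{eq:env}
\end{equation}
Lemma~\ref{lem} with $\sigma_n=s_n+\tau_n$ and $g(z)=\min\{1,2/z^2\}$ now gives
$$
\CIS\le\{16\sqrt2B_1+o(1)\}(s_n+\tau_n).
$$
This proves (\ref{eq:goal}) when $\theta=\infty$.

Suppose that $\theta<\infty$. With $\Phi$ the standard normal distribution function, put
$$
z_n(x)=\frac{m_n(x)-1/2}{s_n},\quad
\psi(z)=2\Phi(2z)\Phi(-2z),\quad
g_\theta(z)=2\{\Phi(2z+2\theta)-\Phi(2z-2\theta)\}.
$$
By (\ref{eq:env}), there is a constant $L$ such that, for large $n$, both $D_n$ and $\psi(z_n)$ lie between $0$ and $L/(1+z_n^2)$ on $K$. We claim that, for each $\epsilon>0$ and all large $n$,
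\begin{equation}
|D_n-\psi(z_n)|\le g_\theta(z_n)+\min\{\epsilon,L/(1+z_n^2)\}\qquad\text{on }K.\label{eq:profile}
\end{equation}
Suppose that this fails at points $x_n$ along a subsequence. The left side is at most $L/(1+z_n^2)$, so at these points the minimum equals $\epsilon$ and $z_n(x_n)$ is bounded. Pass to a further subsequence with $z_n(x_n)\to z$. Then $\eta(x_n)\to1/2$ by (\ref{eq:C1}). By (\ref{eq:clt}), (\ref{eq:center}) and (\ref{eq:en}), every limit point of $p_n(x_n)$ lies in $[\Phi(2z-2\theta),\Phi(2z+2\theta)]$. This interval contains $\Phi(2z)$, and $p\mapsto2p(1-p)$ is $2$-Lipschitz on $[0,1]$. Thus $\limsup|D_n(x_n)-\psi(z)|\le g_\theta(z)$, a contradiction.

If $Z$ and $Z'$ are independent $N(0,1/4)$ variables, then $\psi(z)$ is the probability that $z$ lies between them. Hence $\int\psi=\EE|Z-Z'|=1/\sqrt\pi$. Also $\int g_\theta=4\theta$. Integrate (\ref{eq:profile}) over $K$ and apply Lemma~\ref{lem} with $\sigma_n=s_n$ to obtain
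$$
\limsup_{n\to\infty}\Big|\frac{\CIS}{s_n}-\frac{4B_1}{\sqrt\pi}\Big|
\le16B_1\theta+4B_1\int_{-\infty}^\infty\min\Big\{\epsilon,\frac{L}{1+z^2}\Big\}\,dz.
$$
The last integral tends to $0$ as $\epsilon\downarrow0$. This proves (\ref{eq:goal}) and the theorem. \hfill$\blacksquare$

\subsection{A Lemma for Proving Theorem \ref{thm:main}}\label{app:lemma}

\begin{lemma}\label{lem}
Let $V$ and $K$ be as above, and let $m_n\in C^1(V)$ satisfy (\ref{eq:C1}). If $0<\sigma_n\to0$ and $g\ge0$ is continuous and integrable on $\mathbb R$, then
$$
\frac1{\sigma_n}\int_Kg\Big(\frac{m_n-1/2}{\sigma_n}\Big)\,d\bar P\ \longrightarrow\ 4B_1\int_{-\infty}^\infty g(z)\,dz.
$$
\end{lemma}

\noindent Proof of Lemma \ref{lem}: Put $\zeta_n=(m_n-1/2)/\sigma_n$, $\Lambda(z)=\int_{-\infty}^zg$ and $H=\dot\eta/\|\dot\eta\|^2$. The vector field $H$ is $C^1$ on $V$. The functions $\Lambda(\zeta_n)$ are uniformly bounded, and they converge to $\Lambda(\infty)\ind{\eta>1/2}$ off the Lebesgue-null hypersurface $\{\eta=1/2\}$. For a $C^1$ function $\chi\ge0$ with compact support in $V$, integration by parts gives
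\begin{align*}
\int\chi\bar f\,(H\cdot\dot m_n)\,\frac{g(\zeta_n)}{\sigma_n}\,dx
&=-\int\Lambda(\zeta_n)\,\mathrm{div}(\chi\bar fH)\,dx\\
&\longrightarrow-\Lambda(\infty)\int_{\{\eta>1/2\}}\mathrm{div}(\chi\bar fH)\,dx
=\Lambda(\infty)\int_{\{\eta=1/2\}}\frac{\chi\bar f}{\|\dot\eta\|}\,d\Vol.
\end{align*}
The last equality is the divergence theorem, with outward normal $-\dot\eta/\|\dot\eta\|$. On the left, $H\cdot\dot m_n\to1$ uniformly and the other factors are nonnegative, so $H\cdot\dot m_n$ can be dropped.

The set $K$ meets $\{\eta=1/2\}$ in $\cS$. Its boundary meets $\{\eta=1/2\}$ only within the $\Vol$-null set $\cS\cap\partial\cR$. Approximating the indicator of $K$ from above and below by such functions $\chi$ therefore gives the limit $\Lambda(\infty)\int_{\cS}\bar f/\|\dot\eta\|\,d\Vol=4B_1\Lambda(\infty)$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:sharp}}

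{\it The distributions.} Let $X$ be uniform on $[-1,1]$. For the two parts, take
$$
\text{(i)}\ \ \kappa(y)=\mathrm{sgn}(y)|y|^{1/2},\ \ \cR=[-1,1];\qquad
\text{(ii)}\ \ \kappa(y)=\mathrm{sgn}(y)/8,\ \ \cR=[-1/4,1/4].
$$
Choose $\eta:\mathbb R\to[0,1]$, continuous away from $\pm1/2$, such that $\eta(-x)=1-\eta(x)$, $\eta>1/2$ on $(0,\infty)$, and
$$
\eta(y)=1/2+y,\qquad\eta(1/2+y)=3/4-\kappa(y)\qquad\text{for small }|y|.
$$
In both cases $\eta$ is continuous near $\cR$, and (A1)--(A4) hold with $\cS=\{0\}$. We have $B_1=1/8$ and $B_3=1/(2\sqrt\pi)$.

\medskip
{\it The weights.} Spread mass $1-\tau_n$ evenly over the first $k=\lfloor n^{0.9}\rfloor$ ranks. Spread mass $\tau_n$ evenly over the $\lceil\sqrt n\rceil$ ranks following $\lfloor n/2\rfloor$. Since $0<\delta<1/2$, this agrees with the earlier meaning of $\tau_n$ for large $n$. Take $\tau_n=n^{-0.21}$ in (i) and $\tau_n=\theta n^{-0.45}$ in (ii). In both cases
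$$
s_n\sim n^{-0.45},\quad t_n\sim n^{-0.2},\quad\sum_{i>k}w_{ni}^2=O(n^{-0.92}),\quad\max_iw_{ni}=O(n^{-0.71}).
$$
Thus (w.1)--(w.5) hold for large $n$, and Step 1 of Appendix~\ref{app:main} applies.

\medskip
{\it The conditional mean.} For $u<1-|x|$ we have $q_x(u)=\{\eta(x+u)+\eta(x-u)\}/2$. Hence, for small $|x|$, $u$ and $|y|$,
$$
q_x(u)=\frac12+x,\qquad q_x(1/2+y)=\frac12-\frac{\kappa(x+y)+\kappa(x-y)}2.
$$
We have $U_{(k)}\to0$ in probability. Over the second block of ranks, $\max_i|U_{(i)}-1/2|=O_P(n^{-1/2})$, by Chebyshev's inequality at its two ends. If $x_n\to0$ and $\sqrt n|x_n|\to\infty$, it follows that
\begin{equation}
M_n(x_n)-1/2=(1-\tau_n)x_n-\tau_n\kappa(x_n)+r_n.\label{eq:ex}
\end{equation}
In (i), $r_n=O_P(\tau_n|x_n|^{-1/2}n^{-1/2})$ by the mean value theorem. In (ii), $r_n=0$ with probability tending to one.

\medskip
{\it Part (i).} The function $(1-\tau_n)x-\tau_n\sqrt x$ vanishes at $a_n=\tau_n^2/(1-\tau_n)^2\sim n^{-0.42}$, and its derivative tends to $1/2$ whenever $x/a_n\to1$. Fix $z\in\mathbb R$ and take $x_n=\pm(a_n+s_nz)$. Since $s_n=o(a_n)$, we have $r_n=O_P(n^{-1/2})=o_P(s_n)$. By (\ref{eq:ex}), $\{M_n(x_n)-1/2\}/s_n\to\pm z/2$ in probability. As $\psi$ is even, (\ref{eq:clt}) gives $D_n(x_n)\to\psi(z/2)$. Apply Fatou's lemma on each side of the origin, with $\bar f=1/2$:
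$$
\liminf_{n\to\infty}\frac{\CIS}{s_n}\ge\int_{-\infty}^\infty\psi(z/2)\,dz=\frac2{\sqrt\pi}=4B_3.
$$

{\it Part (ii).} Fix $z>0$ and take $x_n=\pm s_nz$. By (\ref{eq:ex}), $\{M_n(x_n)-1/2\}/s_n\to\pm(z-\theta/8)$ in probability, so $D_n(x_n)\to\psi(z-\theta/8)$. Fatou's lemma now gives
$$
\liminf_{n\to\infty}\frac{\CIS}{s_n}\ge\int_0^\infty\psi(z-\theta/8)\,dz=B_3+\int_0^{\theta/8}\psi(z)\,dz>B_3.
$$
This proves both parts. \hfill$\blacksquare$

\end{document}
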